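\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Cbiso}{\mathbb{C}_{\mathsf{BISO}}}
\newcommand{\Cperm}{\mathbb{C}_{\mathsf{Perm}}}
\newcommand{\Csst}{\mathbb{C}_{\mathsf{SST}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\sighat}{\widehat{\sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Otil}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\LARGE The Exact Power of Partial Sums: Optimal Rates for\\[3pt]
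Permutation-based Models from One Observation per Entry}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of an $n\times n$ matrix that is monotone along unknown orders of its rows and columns. Mao, Pananjady and Wainwright obtained the squared Frobenius rate $\Otil(n^{-3/4})$ from partial row and column sums. They conjectured that such sums can do no better, and asked whether one observation per entry suffices. We answer both questions. Given sums that are accurate to their natural noise level, the best possible mean $q$-th power error is $n^{-\min\{(2q+1)/6,\,1\}}$ up to logarithmic factors, for every $q\ge1$. We attain it in near-linear time from a single observation per entry. The estimator is minimax optimal for $q=1$ and for all $q\ge5/2$, so these losses have no statistical-computational gap. For $q=2$, it improves the rate for one round-robin tournament from $\Otil(n^{-1/2})$ to $\Otil(n^{-5/6})$. Independence is essential. If the noise merely has bounded covariance, the minimax rate from one tournament is $n^{-1/2}$ for every $q\geq 2$, while $\mathcal O(\log^2n)$ tournaments restore the faster rates.
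\end{abstract}

\section{Introduction}

The probability that one player beats another, or that a worker answers a question correctly, should be monotone in the latent ranks of the two parties. Parametric models~\cite{BT52,DS79} prescribe the form of this dependence. Permutation-based models~\cite{Cha15,SBGW17,SBW21} assume only the monotonicity. Their minimax rates match the parametric ones up to logarithmic factors, but the estimators known to attain these rates search over all rankings.

The basic tool of efficient estimation in these models is the partial sum. Of any two rows, one dominates the other, so a significant difference between their sums over \emph{any} set of columns reveals their order. Mao, Pananjady and Wainwright~\cite{MPW18} used column sums to choose such sets, in a procedure called two-dimensional sorting. They asked whether recursing it leads to the minimax rate, and conjectured that no algorithm using only partial row and column sums beats their rate $n^{-3/4}$. Their analysis needs several independent copies of the data, and they posed the case of one observation per entry as a further open problem. This is the case of a round-robin tournament. Dividing the entries at random does not produce independent copies, because an entry that goes to one part is missing from the others.

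\paragraph{Related work.}
We quote rates for $n\times n$ matrices in the normalized squared Frobenius norm; see~\cite{CV25} for a survey. The minimax rate is $n^{-1}$ up to logarithmic factors~\cite{SBGW17}. With one Bernoulli observation per entry, spectral and Borda count estimators attain $\Otil(n^{-1/2})$~\cite{SBGW17,SBW19,CM19}, and we know of no better published bound for an efficient estimator.

The faster rates in the literature use repeated observations, or Poissonized sampling with replacement. After the rate $\Otil(n^{-3/4})$ of~\cite{MPW18,MPW20}, Liu and Moitra~\cite{LM20} obtained $n^{-5/6+o(1)}$ from $n^{o(1)}$ independent copies of the matrix. Pilliat, Carpentier and Verzelen~\cite{PCV24} obtained $\Otil(n^{-5/6})$ under Poissonized sampling, by a procedure with a spectral step. If one of the two permutations is known, the minimax rate is attained efficiently~\cite{LM20,PCV23}.

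For two unknown permutations, the closest optimality result is due to Graf, Carpentier and Verzelen~\cite{GCV24}. Under Poissonized sampling, they recover each level set up to a margin $h$ with the optimal number $\Otil(n/h^2)$ of errors. Summing over $1/h$ levels shows that $\Otil(n/h^3)$ entries have error above $h$. This gives the minimax rate for the entrywise $\ell_q$ loss when $q\ge3$.

\paragraph{Our contributions.}
We give a recursive form of two-dimensional sorting for which only $\Otil(n/h^{5/2})$ entries have error above $h$. We then show that no method based on sums improves the exponent $5/2$. Here a method is based on sums if it works whenever each sum of $s$ entries that it requests is returned with error $\Otil(\sqrt s)$. This is the only property of the data used to analyze the rankings in~\cite{MPW18}.

\paragraph{Main theorem (informal)}
{\it Let $\kappa(q)=\min\{(2q+1)/6,\,1\}$. From one Bernoulli observation per entry, we can compute in time $\Otil(n^2)$ an estimate that satisfies
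\[
\E\Big[\frac1{n^2}\sum_{i,j}|\Mhat_{ij}-M_{ij}|^q\Big]=\Otil\big(n^{-\kappa(q)}\big)\qquad\text{for all }q\ge1.
\]
Up to logarithmic factors, this is minimax optimal for $q=1$ and for $q\ge5/2$. For every $q$, it is optimal among algorithms that use polynomially many adaptively chosen weighted sums.}

\medskip
Thus the conjecture of~\cite{MPW18} is false, and the true limit of partial sums in the Frobenius norm is $n^{-5/6}$. We prove that the conjecture does hold for rankings computed from two batches of sums, as in the original algorithm. The exponent $5/6$, reached by different routes in~\cite{LM20,PCV24}, appears here as the interpolation between two minimax optimal bounds, in $\ell_1$ and $\ell_{5/2}$.

We also show that the one-observation problem is more than a technical matter. If every fixed sum has the usual variance but the entries may be dependent, then no estimator beats $n^{-1/2}$ from a single observation per entry.

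\paragraph{Organization.}
Section~\ref{sec:setup} defines the models, and Section~\ref{sec:main} states the algorithms and results. Section~\ref{sec:app} treats crowd-labeling and tournaments. The proofs are in Section~\ref{sec:proofs}.

\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. For a matrix $A$, we write $A_i$ for its $i$-th row and $\|A\|_q$ for its entrywise $\ell_q$ norm, so that $\|A\|_F=\|A\|_2$. We set $\ip AM=\sum_{i,j}A_{ij}M_{ij}$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants, which do not depend on $q$. The symbol $\Otil$ hides logarithmic factors.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}

Fix $n_1\ge n_2\ge2$ and put $L=\lceil\log_2n_1\rceil$. The class $\Cbiso$ consists of the matrices in $[0,1]^{n_1\times n_2}$ whose entries are nondecreasing in each index. For permutations $\pi$ and $\sigma$, let $M(\pi,\sigma)$ have entries $M_{\pi(i),\sigma(j)}$. The unknown matrix lies in
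\[
\Cperm=\{M: M(\pi^*,\sigma^*)\in\Cbiso\text{ for some permutations }\pi^*,\sigma^*\}.
\]
We fix one such pair and call it the true order. The errors of a matrix estimate and of a ranking of the rows are
\[
\cL_q(\Mhat)=\frac{\|\Mhat-M\|_q^q}{n_1n_2}
\qquad\text{and}\qquad
\cR_q(\pihat)=\frac{\|M(\pihat,\id)-M(\pi^*,\id)\|_q^q}{n_1n_2}.
\]
The error $\cC_q(\sighat)$ of a ranking of the columns is defined in the same way.

\subsection{Observation models}

In the \emph{one-observation model}, each entry is seen once with probability $p\in(0,1]$, and is otherwise missing. We record the data as
\begin{equation}\label{eq:model}
Y_{ij}=p^{-1}\,\one\{(i,j)\text{ is seen}\}\,(M_{ij}+z_{ij}).
\end{equation}
The indicators and the noise variables are all independent, and each $z_{ij}$ is centered and $\zeta$-sub-Gaussian. The noise laws are unknown and may vary with the entry. The main example is the Bernoulli case, where $M_{ij}+z_{ij}\in\{0,1\}$. We write $N=pn_1n_2$ for the expected sample size.

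To make the conjecture precise, we use a second form of access. A \emph{$\tau$-oracle} for $M$ receives a weight matrix $A$ and returns any number within $\tau\|A\|_F$ of $\ip AM$. Its answers may depend on the entire past. If $A$ is the indicator of a subset of one row or column, the query is a \emph{partial row sum} or a \emph{partial column sum}. A \emph{batch} is a set of queries that are all chosen before any of them is answered. Throughout, we assume
\[
1\le\tau\le\sqrt{n_2},\qquad\text{and set}\qquad \eps=\tau^2/n_2 .
\]
The concentration bound in~\cite[Lemma~2]{MPW18} corresponds to $\eps$ of order $n_1L/N$.

\section{Main results}\label{sec:main}

We first state the lower bounds, then the algorithms that match them, and finally the result on dependent noise.

\subsection{Limits of estimation}

The following standard bound is our statistical benchmark.

\begin{proposition}\label{prop:minimax}
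In the Bernoulli case of model~\eqref{eq:model} with $N\ge n_1$, every estimator satisfies
\[
\sup_{M\in\Cperm}\E\,\cL_q(\Mhat)\ge c^q\,(n_1/N)^{\min\{q/2,\,1\}}\qquad\text{for all }q\ge1 .
\]
\end{proposition}

For $1<q<5/2$, algorithms based on sums face a polynomially larger bound.

\begin{theorem}\label{thm:lower}
Fix $q\ge1$. Consider any randomized algorithm that makes at most $Q$ adaptive queries, with arbitrary weights and unlimited computation. Let $\Lambda=\log(n_1Q)$. In the worst case over $M\in\Cperm$ and $\tau$-oracles for $M$, the following hold.
\begin{enumerate}
\item[(a)] If the output is a matrix, then $\E\,\cL_q(\Mhat)\ge(c/\Lambda)^q\,\eps^{\kappa(q)}$. If it is a ranking, the same bound holds for $\E\,\cR_q(\pihat)$.
\item[(b)] If the queries form two batches and the output is a ranking, then $\E\,\cR_q(\pihat)\ge(c/\Lambda^{3/2})^q\,\eps^{(q+1)/4}$.
\end{enumerate}
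\end{theorem}

By Lemma~\ref{lem:sort} below, the ranking bounds extend to every matrix estimate that is monotone along $\pihat$, however it is fitted. The algorithm of~\cite{MPW18} uses two batches and attains $\Otil(\eps^{3/4})$ for $q=2$. Part (b) shows that it is optimal at that depth.

Part (a) also covers statistical query algorithms~\cite{Kea98,FGRVX17}. A statistic of one uniformly sampled Bernoulli entry has mean $\ip AM/(n_1n_2)$ plus a known constant, for some $A$. Our hard instances have entries in $[1/4,3/4]$, so its variance is at least $3\|A\|_F^2/(16n_1n_2)$. The bound therefore applies to the oracle $\mathrm{VSTAT}(N)$ with $\eps=3n_1/(16N)$, whenever $n_1\le N\le n_1n_2/6$.

\subsection{Efficient algorithms}

As in~\cite{MPW18}, we first estimate the two orders and then the matrix. For the second step we use Haar soft-thresholding~\cite{DJ94}, which needs only sums over rectangles.

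\paragraph{Algorithm 1 (multiscale averaging, given $\pihat$ and $\sighat$)}
\begin{itemize}
\item Step 1: Let $N_i\in[n_i,2n_i)$ be a power of two. Append rows and columns of ones to $M(\pihat,\sighat)$ to reach size $N_1\times N_2$. For each $s=1,2,4,\dots,N_2$, tile this matrix by $s\times s$ squares. For each square $R$, use one query to obtain a number $\widehat a_R$ within $\tau/s$ of its average.
\item Step 2: For a square $R$ of side $s<N_2$, let $R'$ be the square of side $2s$ that contains it. Set $\widehat d_R=\sgn(x)\,(|x|-2\tau/s)_+$, where $x=\widehat a_R-\widehat a_{R'}$.
\item Step 3: Estimate each entry by the value $\widehat a_R$ of the largest square containing it, plus the values $\widehat d_R$ of all smaller squares containing it. Clip to $[0,1]$, remove the padding, and undo the permutations.
\end{itemize}

\begin{proposition}\label{prop:haar}
For $q\in\{1,5/2\}$, any $M\in\Cperm$ and any $\tau$-oracle, Algorithm~1 satisfies
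\[
\cL_q(\Mhat)\lesssim L^q\big(\eps^{\kappa(q)}+\cR_q(\pihat)+\cC_q(\sighat)\big).
\]
\end{proposition}

\subsubsection{Recursive two-dimensional sorting}

Our ranking procedure is quicksort with ties. It maintains an ordered list of groups of rows, each of which is \emph{live} or \emph{frozen}. Let
\[
\cD=\{1,\tfrac12,\dots,2^{-L}\}\qquad\text{and}\qquad m_h=\lceil64\tau^2/h^2\rceil\quad\text{for }h\in\cD .
\]

\paragraph{Subroutine 1 (comparing rows $u,v$ of a live group $G$ on a column set $J$)}
\begin{itemize}
\item Step 1 (blocks): For each $j\in J$, query the sum of column $j$ over $G\setminus\{u,v\}$. Divide it by $|G|$ and clip to $[0,1]$ to obtain $\widehat c_j$. For each resolution $r\in\cD$, partition $J$ into at most $2/r$ blocks according to the value of $\lfloor\widehat c_j/r\rfloor$. For $h\in\cD$, let $U_{r,h}$ be the union of those blocks of resolution $r$ that have at most $m_h$ columns.
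\item Step 2 (envelopes): List all live rows group by group, in any fixed order within groups. Extend this list by rows of zeros at the front and rows of ones at the back. For $h\in\cD$ and $j\in J$, let $e_{G,h}(j)$ be the average of column $j$ over the $m_h$ rows just after $G$, minus its average over the $m_h$ rows just before $G$. Two queries give an estimate $\widehat e_{G,h}(j)$ with error at most $2\tau/\sqrt{m_h}\le h/4$. Set $E_h=\{j\in J:\widehat e_{G,h}(j)\ge h/2\}$.
\item Step 3 (tests): The test sets are $J$, all the blocks, all the sets $U_{r,h}$ and all the sets $E_h$. Query the sums of rows $u$ and $v$ over each test set $S$. If the two answers differ by more than $2\tau\sqrt{|S|}$ for some $S$, order $u$ and $v$ accordingly. Otherwise declare a tie.
\end{itemize}

\paragraph{Algorithm 2 (recursive two-dimensional sorting)}
\begin{itemize}
\item Step 0: Set $T=8L$. Assign each column, independently and uniformly, to one of the sets $J_1,\dots,J_T$. Start with one live group that contains every row.
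\item Step 1: In each round $t=1,\dots,T$, draw a uniformly random pivot $v$ in every live group $G$. Compare each other row of $G$ with $v$ by Subroutine~1, using $J_t$ and the list as it stood at the start of the round. Then replace $G$ by three consecutive groups: the rows declared below $v$ (live), the pivot and the rows tied with it (frozen), and the rows declared above $v$ (live). Discard empty groups.
\item Step 2: Return a ranking $\pihat$ that follows the final list.
\end{itemize}

Running Algorithm~2 on the transpose gives $\sighat$. Blocking by column sums comes from~\cite{MPW18}, recursive trisection from~\cite{LM20,PCV23}, and envelopes built from neighboring groups from~\cite{PCV23,PCV24,GCV24}. The main new step is Lemma~\ref{lem:tie}. Together with the random pivot, it shows that blocks formed within a group can replace knowledge of the column order.

Here is the reason for the exponent $5/2$. A gap of height $h$ between two rows is detected once it fills a block of more than $m_h$ columns. Two monotone rows have room for about $1/h$ such gaps, so testing blocks one at a time can miss $\tau^2/h^3$ entries. A single test on the union of the small blocks reduces this to $(\tau/h)\sqrt{\tau^2/h^3}=\tau^2/h^{5/2}$.

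\begin{theorem}\label{thm:upper}
Algorithm~2 uses only partial row and column sums, in $2T$ batches. For any $M\in\Cperm$, any $\tau$-oracle and all $q\ge1$, we have
\[
\E\big[\cR_q(\pihat)+\cC_q(\sighat)\big]\lesssim L^3\eps^{\kappa(q)} .
\]
Algorithm~1 applied to these rankings satisfies $\E\,\cL_q(\Mhat)\lesssim L^6\eps^{\kappa(q)}$.
\end{theorem}

\subsubsection{One observation per entry}

Each round of Algorithm~2 reads its own columns, and the test sets for a pair of rows are built without reading those rows. For these two reasons, no entry has to be observed twice.

\begin{theorem}\label{thm:single}
In model~\eqref{eq:model}, there are estimators $\pihat$, $\sighat$ and $\Mhat$, computable in time $\Otil(n_1n_2)$, such that for all $M\in\Cperm$ and all $q\ge1$,
\[
\E\big[\cL_q(\Mhat)+\cR_q(\pihat)+\cC_q(\sighat)\big]\lesssim L^7\Big((\zeta^2\vee1)\,\frac{n_1}{N}\Big)^{\kappa(q)} .
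\]
\end{theorem}

For $q=1$ and $q\ge5/2$, this matches Proposition~\ref{prop:minimax} up to logarithmic factors, for all shapes and all $N\in[n_1,n_1n_2]$.

\subsection{The role of independence}

Let $\mathcal P$ be the set of laws of random matrices $Y\in[0,1]^{n\times n}$ such that $M=\E Y$ lies in $\Cperm$ and
\begin{equation}\label{eq:cov}
\Var\ip AY\le\|A\|_F^2\qquad\text{for every fixed }A .
\end{equation}
Matrices with independent entries satisfy~\eqref{eq:cov}.

\begin{theorem}\label{thm:dep}
Let $q\ge2$, and let $n_1=n_2=n$ exceed a universal constant.
\begin{enumerate}
\item[(a)] Given one draw from a law in $\mathcal P$, we have
\[
c^q\,n^{-1/2}\le\inf_{\Mhat}\sup_{\mathcal P}\E\,\cL_q(\Mhat)\le C\,n^{-1/2},
\]
and the upper bound is attained by a convex program.
\item[(b)] Given $CL^2$ independent draws, there is an estimator computable in time $\Otil(n^2)$ with $\sup_{\mathcal P}\E\,\cL_q(\Mhat)\lesssim L^6n^{-\kappa(q)}$.
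\end{enumerate}
\end{theorem}

For $q\ge5/2$, polylogarithmically many replicates thus lower the minimax risk by a factor of nearly $\sqrt n$.

\section{Applications}\label{sec:app}

In the calibration problem of crowd-labeling~\cite{SBW21,MPW18}, the entry $M_{ij}$ is the probability that worker $i$ answers question $j$ correctly. Sampling with replacement assumes that a worker who sees a question again gives an independent answer. Theorem~\ref{thm:single} removes this assumption.

For pairwise comparisons, let $M_{ij}$ be the probability that player $i$ beats player $j$. The class $\Csst$ of strongly stochastically transitive matrices consists of those $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ whose columns are all nondecreasing along one order of the players. It is contained in $\Cperm$. In the \emph{tournament model}, each pair meets once with probability $p$, and all meetings and games are independent.

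\begin{corollary}\label{cor:sst}
Let $n\ge4$ and $p\ge1/n$. In the tournament model, an estimator computable in time $\Otil(n^2)$ satisfies
\[
\sup_{M\in\Csst}\E\,\cL_q(\Mhat)\lesssim L^7(np)^{-\kappa(q)}\qquad\text{for all }q\ge1 .
\]
Proposition~\ref{prop:minimax} holds in this model with $N=pn^2$, and Theorem~\ref{thm:lower} holds over $\Csst$. The lower bound in Theorem~\ref{thm:dep} holds even when $Y$ is a complete tournament with mean in $\Csst$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

It suffices to prove the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:single} for $q=1$ and $q=5/2$. Indeed, $\kappa$ is affine on $[1,5/2]$, so H\"older's inequality gives the intermediate cases. Larger $q$ follow because all errors are at most one.

\subsection{Some preliminary lemmas}

We use the classical fact that sorting two vectors does not increase their $\ell_q$ distance.

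\begin{lemma}\label{lem:sort}
If $X(\pihat,\id)$ has nondecreasing columns, then $\|M(\pihat,\id)-M(\pi^*,\id)\|_q\le2\|X-M\|_q$.
\end{lemma}

\begin{proof}
The matrices $X(\pihat,\id)$ and $M(\pi^*,\id)$ arise by sorting each column of $X$ and of $M$. Their distance is therefore at most $\|X-M\|_q$. The distance from $X(\pihat,\id)$ to $M(\pihat,\id)$ equals $\|X-M\|_q$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $x\in[0,1]^d$, and let $J$ contain each index independently with probability $1/k$. With probability at least $1-n_1^{-6}$, we have $\sum_jx_j\le2k\sum_{j\in J}x_j+48kL$.
\end{lemma}

\begin{proof}
Let $\mu=\sum_jx_j/k$. The claim is trivial if $\mu\le48L$. Otherwise, the Chernoff bound gives $\Pr\{\sum_{j\in J}x_j<\mu/2\}\le e^{-\mu/8}\le n_1^{-6}$.
\end{proof}

\begin{lemma}\label{lem:conc}
In model~\eqref{eq:model}, let $\tau^2=C(\zeta^2\vee1)L/p$ with $C$ large, and fix a set $S$ of entries. With probability at least $1-n_1^{-10}$, the sum of $Y$ over $S$, clipped to $[0,|S|]$, is within $\tau\sqrt{|S|}$ of the sum of $M$ over $S$.
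\end{lemma}

\begin{proof}
If $|S|\le L/p$, then clipping bounds the error by $|S|\le\tau\sqrt{|S|}$. Otherwise, we use that $\E|Y_{ij}-M_{ij}|^k\le k!\,(C'(\zeta\vee1))^kp^{1-k}$ for $k\ge2$. Bernstein's inequality bounds the error by a constant times $(\zeta\vee1)(\sqrt{|S|L/p}+L/p)$, in which the first term dominates.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}

Take an integer $b\in[1/p,n_2]$ and set $h=1/(4\sqrt{pb})$. Let $M_{ij}=\frac12+h\,\xi_i\one\{j>n_2-b\}$, where the $\xi_i$ are independent fair bits. The two possible laws of the data in a row have KL divergence at most $4pbh^2=1/4$. By Pinsker's inequality, any guess of $\xi_i$ is wrong with probability at least $1/4$. Hence $\E\|\Mhat-M\|_q^q\ge n_1b(h/2)^q/4$. The choices $b=n_2$ and $b=\lceil1/p\rceil$ give the two exponents.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\lambda=\log(Cn_1^2Q)$ with $C$ large, so that $\lambda\lesssim\Lambda$. We use Hoeffding's inequality in the following form. A sum of independent terms, bounded in absolute value by numbers $c_i$, is within $(2\lambda\sum_ic_i^2)^{1/2}$ of its mean except with probability $2e^{-\lambda}$.

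In each part, we draw $M$ at random and run the algorithm with prescribed answers. Let $\mathcal V$ be the event that all of these answers are within tolerance. The oracle that gives the prescribed answer when it is allowed, and the exact answer otherwise, produces the same run on $\mathcal V$. So it suffices to bound from below the expected loss of the prescribed run on $\mathcal V$. Below we exclude $\mathcal O(n_1^2Q)$ events, each of probability at most $2e^{-\lambda}$. We may therefore take $\Pr(\mathcal V^c)\le2^{-11}$.

\subsubsection{Proof of part (a)}

The instance is a sparsely perturbed staircase, of the kind behind the lower bounds in~\cite{MPW20,PCV23}. Take an integer $1\le k\le\eps^{-1/6}$, and set
\[
K=k^2,\qquad w=\lfloor\tau^2K^2\rfloor,\qquad h=1/(8\lambda K).
\]
Then $Kw\le n_2$. Divide the last $Kw$ columns into consecutive blocks of width $w$. Let $b(j)\in[K]$ be the block of column $j$, with $b(j)=0$ for the other columns.

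Split $[K]$ into $k$ sets of size $k$, and choose one element of each, independently and uniformly. Let $\eta\in\{0,1\}^K$ indicate the chosen elements, and put $\eta_0=0$. With independent uniform signs $\xi_i$, define
\[
\overline M_{ij}=\tfrac14+2h\,b(j)\qquad\text{and}\qquad M_{ij}=\overline M_{ij}+h\,\xi_i\eta_{b(j)} .
\]
Then $M\in\Cperm$, and its entries lie in $[1/4,3/4]$. We prescribe the answer $\ip A{\overline M}$ to every query $A$. The queries and the output are then independent of $(\xi,\eta)$.

Fix a query $A$, and let $a_i\in\mathbb R^K$ collect the block sums of $A_i$, so that $\|a_i\|_2\le\sqrt w\|A_i\|_2$. The variable $\ip{a_i}\eta$ is a sum of $k$ independent terms. Its mean has absolute value at most $\|a_i\|_2$, because $\|\E\eta\|_2=1$. Hoeffding's inequality gives $|\ip{a_i}\eta|\le(1+\sqrt{2\lambda})\|a_i\|_2$ for all $i$. A second application, to the signs, gives
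\[
|\ip A{M-\overline M}|=h\Big|\sum_i\xi_i\ip{a_i}\eta\Big|\le4\lambda h\sqrt w\,\|A\|_F\le\tau\|A\|_F .
\]
This establishes the claimed bound on $\Pr(\mathcal V^c)$.

Given $\eta$, the two possible values of a row differ by $2h$ in $kw$ places. Hence, for each $i$, we have $\|\Mhat_i-M_i\|_q^q\ge kwh^q$ with probability at least $1/2$. For a ranking, split the rows into $\lfloor n_1/2\rfloor$ disjoint pairs that are consecutive along $\pihat$. With probability $1/4$, a pair is \emph{inverted}, meaning that the larger row comes first. Since $M(\pi^*,\id)$ has nondecreasing columns, an inverted pair contributes at least $2kwh^q$ to $n_1n_2\cR_q(\pihat)$.

Intersecting each of these events with $\mathcal V$, we find that either expected loss is at least a constant times
\[
kwh^q/n_2\ge\tfrac12(8\lambda)^{-q}\,\eps\,k^{5-2q}.
\]
Choose $k=\lfloor\eps^{-1/6}\rfloor$ if $q\le5/2$, and $k=1$ otherwise.

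\subsubsection{Proof of part (b)}

By part (a), we may assume $\eps\le1/16$. Take an even $k\in[\eps^{-1/4}/2,\eps^{-1/4}]$, so that $1\le n_2/k^2\le16\tau^2k^2$. Set $h=c/(k\lambda^{3/2})$.

Draw row labels $a_i$, column labels $b_j$ and $y_j$, and shifts $\omega_0,\dots,\omega_{k/2-1}$, all independent and uniform on $\{0,\dots,k-1\}$. Draw independent fair bits $\xi_i$. Define
\[
z(a,2t)=(a+\omega_t)\bmod k,\qquad z(a,2t+1)=k-1-z(a,2t),
\]
and
\[
M_{ij}=h\big(a_i+b_j+\one\{y_j+\xi_i>z(a_i,b_j)\}\big).
\]
This matrix is monotone in the lexicographic orders of $(a_i,\xi_i)$ and of $(b_j,y_j)$, so it lies in $\Cperm$. Let $M^{(2)}$ be its average over $\xi$, and let $M^{(1)}_{ij}=h(a_i+b_j+(y_j+\frac12)/k)$. We answer the first batch from $M^{(1)}$ and the second from $M^{(2)}$.

We have $M^{(2)}_{ij}-M^{(1)}_{ij}=h\,\psi(a_i;b_j,y_j)$, where
\[
\psi(a;b,y)=\one\{y>z(a,b)\}+\tfrac12\one\{y=z(a,b)\}-(y+\tfrac12)/k\in[-1,1].
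\]
For fixed shifts, $\psi$ has mean zero over $a$, since $z(a,b)$ is uniform. It also has mean zero over $(b,y)$, since $z(a,2t)+z(a,2t+1)=k-1$. A query $A$ of the first batch is independent of the labels and shifts. Hoeffding's inequality over the column labels gives $|\sum_jA_{ij}\psi(a;b_j,y_j)|\le\sqrt{2\lambda}\|A_i\|_2$ for all $i$ and $a$. Applying it again over the row labels gives
\begin{equation}\label{eq:b1}
|\ip A{M^{(2)}-M^{(1)}}|\le2\lambda h\|A\|_F\le\tfrac\tau2\|A\|_F .
\end{equation}

Next, we have $M_{ij}-M^{(2)}_{ij}=h(\xi_i-\frac12)\one\{y_j=z(a_i,b_j)\}$. By the Chernoff bound, each value of $(b,y)$ labels at most $w=3\lambda n_2/k^2$ columns, except with probability $e^{-\lambda}$. Condition on such labels and on the coins of the algorithm. This fixes the queries of both batches, while $\omega$ and $\xi$ remain uniform.

For each row $i$, the sum $\sum_jA_{ij}\one\{y_j=z(a_i,b_j)\}$ has mean $\sum_jA_{ij}/k$, whose absolute value is at most $\sqrt w\|A_i\|_2$. It splits into independent terms, one for each shift. These terms use disjoint sets of columns, and each has at most $2w$ nonzero summands. By Hoeffding's inequality, the sum is $\mathcal O(\sqrt{\lambda w}\|A_i\|_2)$. One more application, over $\xi$, yields for small $c$ that
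\begin{equation}\label{eq:b2}
|\ip A{M-M^{(2)}}|\le C'h\lambda\sqrt w\,\|A\|_F\le\tfrac\tau2\|A\|_F .
\end{equation}
Inequalities~\eqref{eq:b1} and~\eqref{eq:b2} give the bound on $\Pr(\mathcal V^c)$.

The output $\pihat$ does not depend on $\xi$. Among the rows with a common label $a$, form disjoint pairs along $\pihat$, leaving out at most one row. Each pair is inverted with probability $1/4$. It then contributes at least $2(h/2)^q\Delta_a$, where $\Delta_a=|\{j:y_j=z(a,b_j)\}|$. The variable $\Delta_a$ is binomial with mean $n_2/k$, and is independent of the row labels.

Let $V$ be the sum of $\Delta_a$ over all inverted pairs. There are at least $(n_1-k)/2\ge n_1/4$ pairs, so $\E V\ge n_1n_2/(16k)$. Since $V\le\sum_i\Delta_{a_i}$, we also have $\E V^2\le2(n_1n_2/k)^2$. The Cauchy--Schwarz inequality gives $\E[V\one_{\mathcal V}]\ge n_1n_2/(32k)$. The expected loss is therefore at least $(h/2)^q/(16k)$, which proves the claim.

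\subsection{Proof of Proposition~\ref{prop:haar}}

The proof also applies to any submatrix of $M$, padded to the same size $N_1\times N_2$ and with losses still normalized by $n_1n_2$.

Write the padded matrix as $X=B+\Delta$, where $B$ is the padded version of $M(\pi^*,\sigma^*)$. The matrix $B$ is nondecreasing in both indices, and the triangle inequality gives $\|\Delta\|_q^q\lesssim n_1n_2(\cR_q(\pihat)+\cC_q(\sighat))$.

For a square $R$ of side $s$, let $d_R(X)$ be the average of $X$ on $R$ minus its average on $R'$. Using exact averages and these differences in Step~3 would recover $X$. The threshold exceeds the error of $\widehat a_R-\widehat a_{R'}$, so
\begin{equation}\label{eq:soft}
|\widehat d_R-d_R(X)|\le\min\{|d_R(X)|,4\tau/s\}\le\min\{|d_R(B)|,4\tau/s\}+|d_R(\Delta)| .
\end{equation}
Fix $s$, and view each term as a matrix that is constant on the squares of side $s$. Averaging contracts the $\ell_q$ norm, so the last term has norm at most $2\|\Delta\|_q$.

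The number $|d_R(B)|$ is at most the range of $B$ on $R'$. These ranges sum to at most one along each diagonal of squares, and hence $\sum_R|d_R(B)|\le8n_1/s$. The $q$-th power of the norm of the first term on the right of~\eqref{eq:soft} is therefore at most
\[
\min\Big\{8n_1s,\frac{16n_1n_2\tau}s\Big\}\lesssim\tau n_1\sqrt{n_2}\quad\text{if }q=1,
\qquad
s^2\cdot\frac{4\tau}s\cdot\frac{8n_1}s\lesssim\tau^2n_1\quad\text{if }q=\tfrac52 .
\]
In both cases the bound equals $n_1n_2\eps^{\kappa(q)}$. The errors in the averages of the largest squares contribute at most $N_1\tau$. The triangle inequality over the $\mathcal O(L)$ scales completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}

For later use, we run Algorithm~2 on any $n\times d$ submatrix of $M$ or of $M^\top$, with $L$ and $T$ unchanged. We still call this matrix $M$, and we index its rows in the true order. Note that $n,d\le n_1$ and $n\sqrt d\le n_1\sqrt{n_2}$. We shall prove that
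\begin{equation}\label{eq:goal}
\E\|M(\pihat,\id)-M\|_1\lesssim L^2\tau n_1\sqrt{n_2}
\qquad\text{and}\qquad
\E\|M(\pihat,\id)-M\|_{5/2}^{5/2}\lesssim L^3\tau^2n_1 .
\end{equation}
Together with Proposition~\ref{prop:haar}, these bounds imply the theorem.

Any two rows are comparable entrywise. Hence every order declared by Subroutine~1 is correct, and a tie implies
\begin{equation}\label{eq:tie}
\sum_{j\in S}|M_{uj}-M_{vj}|\le4\tau\sqrt{|S|}\qquad\text{for every test set }S.
\end{equation}
In particular, the live groups are always listed in the true order, and so are the pivots of the frozen groups.

\subsubsection{Error in one round}

Condition on the column sets and on everything before round $t$, and write $J=J_t$. Consider a live group $G$ of size $g$, and number its rows $1,\dots,g$ in the true order. For $v\le u$ and $h\in\cD$, define
\[
D_h(v,u)=|\{j\in J:M_{uj}-M_{vj}>h\}|
\qquad\text{and}\qquad
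a_{G,h}=|\{j\in J:e_{G,h}(j)\ge h/4\}| .
\]
These quantities do not depend on the pivots or the answers of round $t$. The next two lemmas are proved in Sections~\ref{sec:tie} and~\ref{sec:env}.

\begin{lemma}\label{lem:tie}
If Subroutine~1 ties two rows $v<u$ of $G$, then the following hold for every $h\in\cD$.
\begin{enumerate}
\item[(a)] We have $D_h(v,u)\le(4\tau/h)\sqrt{a_{G,h}}$.
\item[(b)] For every integer $s$ with $32\tau\sqrt g/h\le s\le(u-v)/2$, we have
\[
D_h(v+s,u-s)\le200\,\tau^2h^{-5/2}\sqrt{g/s}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:env}
For every $h\in\cD$, we have $\sum_G\min\{|G|,m_h\}\,a_{G,h}\le20\,d\,m_h/h$, where the sum runs over the live groups.
\end{lemma}

Call a pair $v<u$ in $G$ \emph{close} if it satisfies the conclusions of Lemma~\ref{lem:tie}. This property does not depend on the pivots or the answers, and every tied pair is close.

Classify the close pairs by the value of $u+v$. There are fewer than $2g$ classes. If $(v_0,u_0)$ is the outermost pair of a class, then every pair in that class has the form $(v_0+s,u_0-s)$ with $0\le s<g$. The number of such $s$ below $32\tau\sqrt g/h$ is at most
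\[
\min\{g,\,33\tau\sqrt g/h\}\lesssim\sqrt{g\min\{g,m_h\}} .
\]
For these values we use $D_h(v_0+s,u_0-s)\le D_h(v_0,u_0)$ and part (a). For the others we use part (b) for the pair $(v_0,u_0)$, and $\sum_{s=1}^g\sqrt{g/s}\le2g$. Summing over the classes gives
\[
\frac1g\sum_{(v,u)\text{ close}}D_h(v,u)\lesssim\frac\tau h\sqrt{g\min\{g,m_h\}\,a_{G,h}}+g\,\tau^2h^{-5/2}.
\]
A given pair contains the pivot with probability $2/g$. We now sum over the groups, using the Cauchy--Schwarz inequality, Lemma~\ref{lem:env} and $m_h\le65\tau^2/h^2$. This yields
\begin{equation}\label{eq:weak}
\E\sum_{(v,u)\text{ tied in round }t}D_h(v,u)\lesssim\frac\tau h\sqrt{\frac{n\,d\,m_h}h}+n\tau^2h^{-5/2}\lesssim n_1\tau^2h^{-5/2}.
\end{equation}
Every $x\in[0,1]$ satisfies $x^{5/2}\le2^{-L}+\sum_{h\in\cD}(2h)^{5/2}\one\{x>h\}$. Since there are at most $n$ tied pairs and $d\le2^L$, it follows from~\eqref{eq:weak} that
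\begin{equation}\label{eq:round}
\E\sum_{(v,u)\text{ tied in round }t}\ \sum_{j\in J_t}|M_{uj}-M_{vj}|^{5/2}\lesssim L\tau^2n_1 .
\end{equation}

\subsubsection{Combining the rounds}

Since $\frac1g\sum_{v=1}^g\big((v-1)^2+(g-v)^2\big)\le\frac23g^2$, each round multiplies the expected sum of squared sizes of the live groups by at most $2/3$. So all rows are frozen at the end, except with probability $n^2(2/3)^T\le n_1^{-2}$.

By Lemma~\ref{lem:sub}, except with probability $\mathcal O(n_1^{-2})$, we also have
\begin{equation}\label{eq:transfer}
\|M_u-M_v\|_q^q\le2T\sum_{j\in J_t}|M_{uj}-M_{vj}|^q+48TL
\end{equation}
for all rows $u,v$, all rounds $t$, and $q\in\{1,5/2\}$. The two exceptional events contribute $\mathcal O(1)$ to the expectations in~\eqref{eq:goal}.

Outside these events, form a matrix $X$ by replacing each row of $M$ with the pivot of its frozen group. The pivots are listed in the true order, so $X(\pihat,\id)$ has nondecreasing columns. By Lemma~\ref{lem:sort}, it suffices to bound $\|X-M\|_q^q$.

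Apply~\eqref{eq:transfer} to each row and its pivot, for the round in which the row was frozen. For $q=1$, inequality~\eqref{eq:tie} with $S=J_t$ bounds the total by $n(8T\tau\sqrt d+48TL)$. For $q=5/2$, summing~\eqref{eq:round} over $t$ bounds its expectation by a constant times $T^2L\tau^2n_1+nTL$. This proves~\eqref{eq:goal}.

\subsubsection{Proof of Lemma~\ref{lem:tie}}\label{sec:tie}

Write $\delta_j=M_{uj}-M_{vj}\ge0$. The live groups are correctly ordered, so $e_{G,h}(j)\ge\delta_j$. Thus $E_h$ contains every $j\in J$ with $\delta_j>h$, and $|E_h|\le a_{G,h}$. Part (a) follows from~\eqref{eq:tie} with $S=E_h$.

For part (b), choose $r\in\cD$ with $sh/(16g)<r\le sh/(8g)$. This is possible because $2^{-L}\le4\tau/\sqrt g\le sh/(8g)\le1$. Let $j$ be a column counted by $D_h(v+s,u-s)$, let $B$ be its block at resolution $r$, and let $j'\in B$. The sums of columns $j$ and $j'$ over $G\setminus\{u,v\}$ differ by at most $gr+2\tau\sqrt g$. These two columns are comparable entrywise, so
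\[
\sum_{i\in G}|M_{ij}-M_{ij'}|\le gr+2\tau\sqrt g+2\le\frac{sh}8+4\tau\sqrt g\le\frac{sh}4 .
\]
Hence any $s$ rows of $G$ include a row $i$ with $|M_{ij}-M_{ij'}|\le h/4$. Taking such a row with $u-s<i\le u$ gives
\[
M_{uj'}\ge M_{ij'}\ge M_{ij}-h/4\ge M_{u-s,j}-h/4 .
\]
In the same way, $M_{vj'}\le M_{v+s,j}+h/4$. Therefore $\delta_{j'}>h/2$ for \emph{every} $j'\in B$.

Inequality~\eqref{eq:tie} with $S=B$ now gives $|B|\le64\tau^2/h^2\le m_h$. So every counted column lies in $U_{r,h}$, a set of size at most $2m_h/r$. Each counted column has $\delta_j>h$. Applying~\eqref{eq:tie} with $S=U_{r,h}$, we conclude that
\[
D_h(v+s,u-s)\le\frac{4\tau}h\sqrt{\frac{2m_h}r}\le\frac{4\tau}h\sqrt{\frac{130\tau^2}{h^2}\cdot\frac{16g}{sh}}\le200\,\tau^2h^{-5/2}\sqrt{g/s}.
\]

\subsubsection{Proof of Lemma~\ref{lem:env}}\label{sec:env}

Write $m=m_h$. Since $e_{G,h}(j)\ge0$, it suffices to show for each column $j$ that
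\begin{equation}\label{eq:cover}
\sum_G\min\{|G|,m\}\,e_{G,h}(j)\le5m .
\end{equation}
The left side is linear in the extended column, and $M_{ij}=\int_0^1\one\{M_{ij}>z\}\,dz$. So we may assume that the column is binary. There is then a group $G_0$, possibly empty, such that the column vanishes on all earlier groups and equals one on all later groups.

If at least $m$ live rows lie strictly between $G$ and $G_0$, then $e_{G,h}(j)=0$. On each side of $G_0$, the remaining groups other than the farthest one have fewer than $m$ rows in total. So each side contributes at most $2m$ to~\eqref{eq:cover}, and $G_0$ contributes at most $m$.

\subsection{Proof of Theorem~\ref{thm:single}}

Take $\tau$ from Lemma~\ref{lem:conc}. If $\tau^2>n_2$, the claim is trivial. Otherwise, we answer each query by the corresponding clipped sum of $Y$. For the analysis, consider the \emph{corrected} run, in which any answer outside the tolerance is replaced by the exact value. This run has a $\tau$-oracle, and it agrees with the actual run unless a correction occurs.

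\paragraph{The rankings.}
Condition on the column sets. The list and the pivots of round $t$ depend only on the coins and on the data in columns $J_1\cup\dots\cup J_{t-1}$. So the column sums requested in round $t$ involve entries that are independent of the choice of these queries. The test sets for a pair $u,v$ depend, in addition, on the data in columns $J_t$ and in rows other than $u$ and $v$. They are therefore independent of the data in $\{u,v\}\times J_t$.

Thus Lemma~\ref{lem:conc} applies conditionally to each query. There are $\mathcal O(n_1^2L^3)$ queries, so a correction occurs with probability $\mathcal O(n_1^{-2})$. The bounds~\eqref{eq:goal} therefore hold for the actual run, on $M$, on $M^\top$, and on any submatrix chosen independently of the data.

\paragraph{The matrix.}
Split the rows into two parts by fair coins, and do the same for the columns. Let $I\times J$ be one of the four resulting blocks. We rank the rows in $I$ from the data in $I\times J^c$, and the columns in $J$ from the data in $I^c\times J$. We then run Algorithm~1 on $I\times J$. Its queries are independent of the data in that block, so Lemma~\ref{lem:conc} applies to them.

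The unnormalized ranking loss is a sum of $q$-th powers of distances between pairs of rows. Apply Lemma~\ref{lem:sub} with $k=2$ to all such pairs. Except with probability $\mathcal O(n_1^{-4})$, the loss of the row ranking on $I\times J$ is at most four times its loss on $I\times J^c$, plus $96Ln_1$. The same holds for the column ranking. Proposition~\ref{prop:haar} and~\eqref{eq:goal} now give $\E\,\cL_q(\Mhat)\lesssim L^6\eps^{\kappa(q)}$, where $\eps=C(\zeta^2\vee1)Ln_1/N$.

\paragraph{Running time.}
In round $t$, prefix sums along the list give each partial column sum in constant time, after subtracting rows $u$ and $v$ where needed. The blocks and tests for one row then take time $\Otil(|J_t|+1)$. Summing over rows and rounds gives $\Otil(n_1n_2)$, which also bounds the cost of Algorithm~1.

\subsection{Proof of Theorem~\ref{thm:dep}}

For part (b), answer each batch from $C'L$ fresh draws, by taking the median of $\ip AY$ over these draws. By Chebyshev's and Hoeffding's inequalities, all answers are within $2\|A\|_F$ of the truth, except with probability $\mathcal O(n^{-2})$. There are $\mathcal O(L)$ batches, so Theorem~\ref{thm:upper} with $\tau=2$, applied to the corrected run, gives the claim. It remains to prove part (a).

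\subsubsection{Proof of lower bound}

We hide two clubs of players, and make every game between the clubs a fair coin. The data then cannot align the clubs, as happens for a disconnected comparison graph~\cite{PMMWC20}. The point is that a random choice of the clubs is compatible with~\eqref{eq:cov}.

Let $K=2\sqrt n$. Draw independent pairs $(x_i,\xi_i)\in\mathbb Z\times\{\pm1\}$ with probabilities proportional to $\exp(-|x_i+\xi_i/2|/K)$. Then
\[
b_i:=\E[\xi_i\mid x_i]=-\beta\sgn(x_i),\qquad\text{where }\beta=\tanh\frac1{2K}\text{ and }\beta^2\le\frac1{16n}.
\]
Let $F(z)=\frac18\sgn(z)\big(1+\min\{|z|/(2n),1\}\big)$. Given $(x,\xi)$, let $Y$ be a tournament with independent games, with $Y_{ii}=1/2$, and with winning probabilities
\[
Z_{ij}=\tfrac12+(1+\xi_i\xi_j)F(x_i-x_j)\in[0,1].
\]
Let $P_x$ be the law of $Y$ given $x$ alone. Its mean is $M(x)_{ij}=\frac12+f(x_i,x_j)$, where
\[
f(s,t)=\big(1+\beta^2\sgn(s)\sgn(t)\big)F(s-t).
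\]
Call $x$ \emph{good} if $\max_i|x_i|\le n$. This fails with probability $\mathcal O(ne^{-\sqrt n/2})$.

We claim that $P_x\in\mathcal P$ for good $x$. The function $f$ is antisymmetric, and for integers $s,s+1,t\in[-n,n]$ we have
\[
f(s+1,t)-f(s,t)\ge\frac{1-\beta^2}{16n}-\frac{\beta^2}4>0 .
\]
Hence $M(x)\in\Csst$.

To check~\eqref{eq:cov}, fix $A$. The variance of $\ip AY$ given $(x,\xi)$ is at most $\frac14\sum_{i<j}(A_{ij}-A_{ji})^2\le\frac12\|A\|_F^2$. Its conditional mean is $\sum_{i<j}c_{ij}\xi_i\xi_j$ plus a function of $x$. Here $c_{ij}=(A_{ij}-A_{ji})F(x_i-x_j)$ is symmetric, and $\sum_{i<j}c_{ij}^2\le\|A\|_F^2/8$. Expanding in the centered variables $\xi_i-b_i$, which are independent given $x$, shows that this mean has variance at most
\[
\sum_{i<j}c_{ij}^2+\sum_i\Big(\sum_jc_{ij}b_j\Big)^2\le(1+2n\beta^2)\sum_{i<j}c_{ij}^2\le\tfrac14\|A\|_F^2 .
\]
This proves the claim.

Now put $x'=x+\xi$. The involution $(x,\xi)\mapsto(x',-\xi)$ preserves each $x_i+\xi_i/2$, and hence the law of $(x,\xi)$. It also preserves $Z$: if $\xi_i=\xi_j$, then $x_i-x_j$ is unchanged, and otherwise $Z_{ij}=1/2$. So $(x,x',Y)$ and $(x',x,Y)$ have the same law. Let $\mathcal G$ be the event that both $x$ and $x'$ are good. By this symmetry and the triangle inequality, every estimator satisfies
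\[
\E\big[\|\Mhat-M(x)\|_q^q\,\one_{\mathcal G}\big]\ge2^{-q}\,\E\big[\|M(x)-M(x')\|_q^q\,\one_{\mathcal G}\big].
\]
If $x_i=x_j$ and $\xi_i\ne\xi_j$, then $M(x)_{ij}=1/2$, whereas $|M(x')_{ij}-1/2|\ge(1-\beta^2)/8\ge1/9$. This event has probability at least $c/K$, because each value of $(x_i,\xi_i)$ with $|x_i|\le K$ has probability of order $1/K$. For large $n$, the right side above is therefore at least $c\,18^{-q}n^{3/2}$.

\subsubsection{Proof of upper bound}

It suffices to treat $q=2$. Define the seminorm $\|X\|_\diamond=\|X\one\|_1+\|X^\top\one\|_1$. Let $\pihat$ and $\sighat$ sort the row and column sums of $Y$, and let
\[
\Mhat=\arg\min\big\{\|Y-X\|_F^2+4\|Y-X\|_\diamond:\ X(\pihat,\sighat)\in\Cbiso\big\}.
\]

We need one observation. Let $X\in\Cperm$, and take orders that sort the row and column sums of some matrix $H$. Permute the rows and columns of $X$ to get a matrix $X'$ that is monotone along these orders. Then
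\begin{equation}\label{eq:rearr}
\|X'-H\|_\diamond\le\|X-H\|_\diamond\qquad\text{and}\qquad\|X'-X\|_1\le\|X'-X\|_\diamond\le2\|X-H\|_\diamond .
\end{equation}
The first inequality holds because sorting is a contraction, and it implies the last. For the middle one, permute first the rows and then the columns. In each step, the $\ell_1$ distance between two comparable vectors is the absolute difference of their sums.

Assume without loss of generality that $M\in\Cbiso$. Put
\[
W=Y-M,\qquad \rho=\|W\|_\diamond,\qquad P=\|Y-\Mhat\|_\diamond,\qquad \Gamma=\sup_{X\in\Cbiso}|\ip WX| .
\]
Applying~\eqref{eq:rearr} with $(X,H)=(M,Y)$ gives a feasible $M'$ with $\|Y-M'\|_\diamond\le\rho$ and $\|M'-M\|_F^2\le\|M'-M\|_1\le2\rho$. Applying it with $(X,H)=(\Mhat,M)$ gives $M^\circ\in\Cbiso$ with $\|M^\circ-\Mhat\|_1\le2P+2\rho$. Since $|W_{ij}|\le1$, we obtain
\[
\ip W{\Mhat-M'}\le\|\Mhat-M^\circ\|_1+\ip W{M^\circ-M}+\|M-M'\|_1\le2P+4\rho+2\Gamma .
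\]
The optimality of $\Mhat$ gives $\|\Mhat-M\|_F^2+4P\le\|M'-M\|_F^2+4\rho+2\ip W{\Mhat-M'}$. Hence
\[
\|\Mhat-M\|_F^2\le14\rho+4\Gamma .
\]

Condition~\eqref{eq:cov} gives $\E\rho\le2n^{3/2}$. To bound $\Gamma$, cut the matrix into a grid of $\mathcal O(n)$ cells with sides at most $\lceil\sqrt n\rceil$. The ranges of any $X\in\Cbiso$ on the cells of one diagonal sum to at most one. So replacing $X$ by its minimum on each cell changes it by $\mathcal O(n^{3/2})$ in $\ell_1$. It follows that $\Gamma\le Cn^{3/2}+\sum_R|\sum_{(i,j)\in R}W_{ij}|$, where $R$ ranges over the cells. By~\eqref{eq:cov} again, $\E\Gamma\lesssim n^{3/2}$.

\subsection{Proof of Corollary~\ref{cor:sst}}

Assign the players independently and uniformly to three parts. For each part $V$, let $I$ be its complement. The games in $I\times V$ follow model~\eqref{eq:model}, and we rank $I$ from them by Algorithm~2. Lemma~\ref{lem:sub} with $k=3$ transfers the bounds~\eqref{eq:goal} to the rows of the block $I\times I$. By skew-symmetry, the reversed ranking has the same loss on its columns.

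Now run Algorithm~1 on the games within $I$, which are independent of this ranking. The diagonal is known, and Lemma~\ref{lem:conc} applies separately to the parts of a query above and below it. Every pair of players lies in one of the three sets $I$, so the upper bound follows as in Theorem~\ref{thm:single}.

For the lower bounds, take $\lceil n/2\rceil$ strong and $\lfloor n/2\rfloor$ weak players, and a matrix $X\in\Cperm$ of these dimensions. Let strong player $i$ beat weak player $j$ with probability $(1+X_{ij})/2$, and make all other games fair. The resulting matrix lies in $\Csst$, and its games can be simulated from Bernoulli observations of $X$.

A query $A$ reduces to a query to $X$ with weights $(A_{ij}-A_{ji})/2$, whose norm is at most $\|A\|_F$. An estimate of $M$ gives an estimate of $X$. A ranking of all players gives a ranking of the strong ones, and its inverted pairs remain inverted, with half the gap. So the proofs of Proposition~\ref{prop:minimax} and Theorem~\ref{thm:lower} carry over, the latter with tolerance $\min\{\tau,\lfloor n/2\rfloor^{1/2}\}$. The last claim of the corollary was established in the proof of Theorem~\ref{thm:dep}.

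\section{Discussion}

We have determined what partial sums achieve in every $\ell_q$ loss, and shown that one independent observation per entry suffices to achieve it. Theorem~\ref{thm:lower} is not a hardness result for polynomial time. The instance in part (a) is a rank-one perturbation of a known matrix, which a spectral method can exploit when the noise is independent. In particular, we do not determine the best Frobenius rate of efficient estimators. Three questions follow from our results.
\begin{itemize}
\item How far below $5/2$ can the exponent $q$ be taken, if efficient estimators are to remain minimax optimal? Any progress must use more than the accuracy of individual sums.
\item Two batches give the Frobenius rate $n^{-3/4}$, and $\mathcal O(\log n)$ batches give $n^{-5/6}$. What is the optimal rate for each fixed number of batches?
\item What is the minimax rate under condition~\eqref{eq:cov} when exactly two independent draws are available?
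\end{itemize}

\end{document}
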